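# A Short Proof of the Minimax Regret Estimator Under Signal and Noise Covariance Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract—** Eldar (2006) found in closed form the linear estimator that minimizes the worst case difference regret in a linear model with uncertain signal and noise covariances. In her setting, the model matrix is known and has full column rank, its singular vectors diagonalize the two covariances, and the covariance eigenvalues lie in given intervals, with the noise eigenvalues bounded away from zero. We give a short proof of this theorem under the same assumptions. One expansion of the mean-squared error (MSE) reduces the problem to scalar ones. In each of these, the signed square root of the regret of the proposed estimator is monotone in both variances, so two opposite corners of the uncertainty rectangle settle the problem. The proof also gives the minimax value. The same expansion yields Eldar's theorems on the minimax MSE and minimax ratio regret estimators under structured uncertainty.

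**Index Terms—** Covariance uncertainty, linear estimation, minimax mean-squared error (MSE), minimax regret, monotonicity.

## I. INTRODUCTION

Designing a Wiener filter requires the second-order statistics of the signal and the noise, and often only bounds on these are available. The classical remedy is to minimize the largest MSE consistent with the bounds [2]. A less conservative one is to minimize the largest *regret*, which compares the MSE with that of the best linear estimator for the true statistics.

Eldar and Merhav developed the regret approach for an uncertain signal covariance, comparing the two errors by their difference in [3] and by their ratio in [4]. A stationary counterpart, with bounds on the power spectra, was treated in [5]. Eldar [1] solved the finite-dimensional problem in which both covariances have known eigenvectors, aligned with the model matrix, and eigenvalues in given intervals. The central result of that paper, [1, Theorem 2], is a closed form for the minimax difference regret estimator. A later variant allows elementwise bounds on the signal covariance and requires solving a semidefinite program [6].

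The proof in [1] is the simplest we know of in the literature. It uses a projection argument, strict convexity and invariance under sign changes to show that the optimal estimator is diagonal. Convexity in each variance then leaves the maximum of four parabolas in every coordinate. Most of the effort goes into discarding two of them: [1, Appendix B] locates the intersections of five pairs of parabolas, and [1, Appendix C] counts their crossings.

Here we replace the first stage by an entrywise expansion of the MSE, and the remaining stages by one identity. If a coordinate has signal variance $\delta$, noise variance $\theta$ and singular value $\sigma$, then the regret of a shrinkage factor $z$ is $r^2/\sigma^2$, where

$$r=z\sqrt c-\frac{\sigma^2\delta}{\sqrt c}=\frac{\theta}{\sqrt c}-(1-z)\sqrt c,\qquad c=\theta+\sigma^2\delta .$$

For $0\le z\le1$, the first form shows that $r$ is nondecreasing in $\theta$, and the second shows that it is nonincreasing in $\delta$. The worst cases can therefore be read off directly, and the proof uses no convexity, duality or crossing argument.

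Several ingredients are not new. The estimator and its two critical corners are from [1], where the corner values of the regret are already written as squares [1, eq. (61)]. That the regret is a weighted squared distance from the Wiener solution is standard, and its square root is used for Wasserstein stability bounds in [7]. Balancing two extreme models is familiar from robust Bayesian estimation [8]. Our contribution is the monotonicity argument and the short proof that results from it. No result from the references is used in the proofs.

Section II states the problem and reduces it to diagonal estimators. Sections III, IV and V prove Theorems 1, 2 and 3 of [1], with the same numbering. The proof of the main result, Theorem 2, needs only Sections II and IV. We do not treat the unstructured uncertainty model of [1].

## II. PROBLEM FORMULATION

Vectors and matrices are complex and are written in boldface. The conjugate transpose is $(\cdot)^*$ and the pseudoinverse is $(\cdot)^\dagger$. For $n\ge m$, we let $\mathbf Z$ be the $n\times m$ matrix with ones on its diagonal and zeros elsewhere.

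We observe $\mathbf y=\mathbf H\mathbf x+\mathbf w$, where $\mathbf x\in\mathbb C^m$ and $\mathbf w\in\mathbb C^n$ are uncorrelated, have zero mean, and have covariances $\mathbf C_x$ and $\mathbf C_w$. The error $E\|\hat{\mathbf x}-\mathbf x\|^2$ of a linear estimator $\hat{\mathbf x}=\mathbf G\mathbf y$ is

$$\mathrm{MSE}(\mathbf G)=\operatorname{Tr}(\mathbf G\mathbf C_w\mathbf G^*)+\operatorname{Tr}\big((\mathbf I-\mathbf G\mathbf H)\mathbf C_x(\mathbf I-\mathbf G\mathbf H)^*\big). \tag{1}$$

*Structured Uncertainty:* Unitary matrices $\mathbf U$ and $\mathbf V$ are given, and

$$\mathbf H=\mathbf U\Sigma\mathbf V^*,\qquad \mathbf C_x=\mathbf V\Delta\mathbf V^*,\qquad \mathbf C_w=\mathbf U\Theta\mathbf U^*. \tag{2}$$

Here $\Sigma=\mathbf Z\operatorname{diag}(\sigma_1,\dots,\sigma_m)$, $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_m)$ and $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_n)$. The diagonal entries range independently over known intervals:

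$$0<\ell_i\le\sigma_i\le\mu_i,\qquad 0\le l_i\le\delta_i\le u_i,\qquad 0<L_j\le\theta_j\le U_j. \tag{3}$$

We denote this compact set of models by $\mathcal S$. Degenerate intervals are allowed, and $\mathbf H$ is known when $\ell_i=\mu_i$ for all $i$. For a given model, let $\mathrm{MSE}^0=\min_{\mathbf G}\mathrm{MSE}(\mathbf G)$. The three criteria to be minimized over all $m\times n$ matrices $\mathbf G$ are

$$\max_{\mathcal S}\mathrm{MSE}(\mathbf G),\qquad \max_{\mathcal S}\{\mathrm{MSE}(\mathbf G)-\mathrm{MSE}^0\},\qquad \max_{\mathcal S}\frac{\mathrm{MSE}(\mathbf G)}{\mathrm{MSE}^0}, \tag{4}$$

where the last is considered only when $\mathrm{MSE}^0>0$ on $\mathcal S$.

We call an estimator *diagonal* if $\mathbf G=\mathbf V\operatorname{diag}(g_1,\dots,g_m)\mathbf Z^*\mathbf U^*$ with real $g_i$.

**Lemma 1:** The MSE of a diagonal estimator is

$$\sum_{i=1}^m\big(\theta_ig_i^2+\delta_i(1-\sigma_ig_i)^2\big). \tag{5}$$

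For every other linear estimator, there is a diagonal one with strictly smaller MSE at every model in $\mathcal S$, and hence with a strictly smaller value of each criterion in (4).

*Proof:* Let $\mathbf F=\mathbf V^*\mathbf G\mathbf U$, $g_i=\operatorname{Re}F_{ii}$ and $\mathbf N=\mathbf F-\operatorname{diag}(g_1,\dots,g_m)\mathbf Z^*$. Put $c_j=\theta_j+\sigma_j^2\delta_j$ for $j\le m$ and $c_j=\theta_j$ for $j>m$. Since each $N_{ii}$ is purely imaginary, writing out (1) entry by entry gives

$$\begin{aligned}\mathrm{MSE}(\mathbf G)&=\sum_{i\le m,\,j\le n}\theta_j|F_{ij}|^2+\sum_{i,j\le m}\delta_j|I_{ij}-\sigma_jF_{ij}|^2\\&=\sum_{i=1}^m\big(\theta_ig_i^2+\delta_i(1-\sigma_ig_i)^2\big)+\sum_{i\le m,\,j\le n}c_j|N_{ij}|^2 .\end{aligned}$$

All $c_j$ are positive, so deleting a nonzero $\mathbf N$ lowers the MSE at every model. It also lowers the maxima in (4), because they are attained. $\square$

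## III. MINIMAX MSE ESTIMATOR

We start with the first criterion in (4), for which $\mathbf H$ may be uncertain.

**Theorem 1:** Under (2) and (3), the unique linear estimator minimizing the worst case MSE is $\hat{\mathbf x}=\mathbf V\operatorname{diag}(d_1,\dots,d_m)\mathbf Z^*\mathbf U^*\mathbf y$, where

$$d_i=\min\left\{\frac{2}{\ell_i+\mu_i},\ \frac{u_i\ell_i}{U_i+u_i\ell_i^2}\right\}. \tag{6}$$

The first entry is a minimum exactly when $u_i\ell_i(\mu_i-\ell_i)\ge2U_i$, which gives the case distinction in [1].

*Proof:* By Lemma 1, it suffices to minimize, in each coordinate, the function

$$\psi(g)=Ug^2+u\max_{\ell\le\sigma\le\mu}(1-\sigma g)^2,\qquad g\in\mathbb R,$$

where we have dropped the index. For $g<0$ we have $\psi(g)>u=\psi(0)$. For $g\ge0$,

$$\max_{\ell\le\sigma\le\mu}|1-\sigma g|=\max\{1-\ell g,\ \mu g-1\},$$

and the two branches meet at $k=2/(\ell+\mu)$. Thus $\psi$ is strictly increasing on $[k,\infty)$. On $[0,k]$ it is the parabola $Ug^2+u(1-\ell g)^2$, whose vertex is $u\ell/(U+u\ell^2)\ge0$. The unique minimizer is the smaller of this vertex and $k$. $\square$

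## IV. MINIMAX DIFFERENCE REGRET ESTIMATOR

From now on $\mathbf H$ is known. We turn to the main result.

**Theorem 2:** Assume (2) and (3) with $\mathbf H$ known, and let

$$a_i=\sqrt{U_i+l_i\sigma_i^2},\qquad b_i=\sqrt{L_i+u_i\sigma_i^2}.$$

The unique linear estimator minimizing $\max_{\mathcal S}\{\mathrm{MSE}(\mathbf G)-\mathrm{MSE}^0\}$ is $\hat{\mathbf x}=\mathbf V\mathbf D\Sigma^\dagger\mathbf U^*\mathbf y$, where $\mathbf D=\operatorname{diag}(d_1,\dots,d_m)$ and

$$d_i=\frac{1}{a_i+b_i}\left(\frac{l_i\sigma_i^2}{a_i}+\frac{u_i\sigma_i^2}{b_i}\right). \tag{7}$$

Its worst case regret is

$$\sum_{i=1}^m\left(\frac{\sigma_i(u_iU_i-l_iL_i)}{a_ib_i(a_i+b_i)}\right)^2. \tag{8}$$

*Proof:* By Lemma 1, we need only consider $\mathbf G=\mathbf V\operatorname{diag}(z_1,\dots,z_m)\Sigma^\dagger\mathbf U^*$ with real $z_i=\sigma_ig_i$. Dropping the index and writing $c=\theta+\sigma^2\delta$, we complete the square in a term of (5):

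$$\frac{\theta z^2}{\sigma^2}+\delta(1-z)^2=\frac{r(z;\delta,\theta)^2}{\sigma^2}+\frac{\delta\theta}{c}, \tag{9}$$

where

$$r(z;\delta,\theta)=z\sqrt c-\frac{\sigma^2\delta}{\sqrt c}=\frac{\theta}{\sqrt c}-(1-z)\sqrt c. \tag{10}$$

For a known model, each $r_i$ can be made zero. Hence $\mathrm{MSE}^0=\sum_i\delta_i\theta_i/c_i$, and the regret is $\sum_ir_i^2/\sigma_i^2$. The coordinates vary independently, so it remains to show that $z=d$ is the unique minimizer of $\max|r|$, taken over the rectangle $l\le\delta\le u$, $L\le\theta\le U$.

At two opposite corners of the rectangle,

$$r(z;l,U)=az-\frac{l\sigma^2}{a},\qquad r(z;u,L)=bz-\frac{u\sigma^2}{b}. \tag{11}$$

By (7), these values sum to zero at $z=d$. Call them $\rho$ and $-\rho$, respectively. Note that $0\le d\le1$, because $l\sigma^2\le a^2$ and $u\sigma^2\le b^2$.

Since $d\ge0$, the first form in (10) shows that $r(d;\delta,\theta)$ is nondecreasing in $\theta$. Since $d\le1$, the second form shows that it is nonincreasing in $\delta$. Therefore, on the whole rectangle,

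$$-\rho=r(d;u,L)\le r(d;\delta,\theta)\le r(d;l,U)=\rho ,$$

so $\max|r|=\rho$ at $z=d$. Every other $z$ does worse: by (11), $z>d$ gives $r(z;l,U)>\rho$, and $z<d$ gives $r(z;u,L)<-\rho$.

Finally, substituting (7) into (11) gives

$$\rho=\frac{\sigma^2(a^2u-b^2l)}{ab(a+b)}=\frac{\sigma^2(uU-lL)}{ab(a+b)},$$

which yields (8). $\square$

The same proof applies if each rectangle is replaced by any closed subset containing the corners $(l_i,U_i)$ and $(u_i,L_i)$.

### A. MMSE Interpretation

The estimator is the linear minimum MSE (MMSE) estimator for a weighted average of these two corners.

**Corollary 1:** Let $\alpha_i=b_i/(a_i+b_i)$. The estimator of Theorem 2 is the linear MMSE estimator for the model (2) with

$$\delta_i=\alpha_il_i+(1-\alpha_i)u_i,\qquad \theta_i=\alpha_iU_i+(1-\alpha_i)L_i,\qquad i\le m, \tag{12}$$

and arbitrary $\theta_j>0$ for $j>m$.

*Proof:* For this model, $c=\alpha a^2+(1-\alpha)b^2=ab$. By Lemma 1, (9) and (10), the MMSE estimator is diagonal with

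$$z=\frac{\sigma^2\delta}{c}=\frac{\sigma^2(bl+au)}{ab(a+b)}=d.\qquad\square$$

In [1, eq. (66)], the weights of $L_i$ and $U_i$ are interchanged. This appears to be a misprint, as the computation in [1, eq. (68)] agrees with (12). For example, $\sigma=l=u=1$, $L=3$ and $U=8$ give $d=1/6$, whereas the interchanged weights give $1/7$.

## V. MINIMAX RATIO REGRET ESTIMATOR

For the third criterion in (4), we combine Lemma 1 and (9) with the endpoint argument of [1]. With $r_i$ as in (10), define

$$f_i(z,\gamma;\delta,\theta)=\frac{r_i(z;\delta,\theta)^2}{\sigma_i^2}-(\gamma-1)\frac{\delta\theta}{\theta+\sigma_i^2\delta}. \tag{13}$$

**Theorem 3:** Assume (2) and (3) with $\mathbf H$ known, and suppose that $l_i>0$ for some $i$. The unique linear estimator minimizing the worst case ratio regret is $\hat{\mathbf x}=\mathbf V\operatorname{diag}(d_1,\dots,d_m)\Sigma^\dagger\mathbf U^*\mathbf y$, where the $d_i$ solve the second-order cone program

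$$\min_{\gamma,t_i,d_i}\ \gamma$$

subject to

$$\sum_{i=1}^mt_i\le0,\qquad f_i(d_i,\gamma;\delta,\theta)\le t_i\quad\text{for } i\le m,\ \delta\in\{l_i,u_i\},\ \theta\in\{L_i,U_i\}. \tag{14}$$

*Proof:* The hypothesis makes $\mathrm{MSE}^0$ positive on $\mathcal S$, and Lemma 1 restricts the search to estimators of the stated form. Let $R(\mathbf d)$ be the worst case ratio of such an estimator. It is a maximum, over a compact set, of strictly convex quadratics in $\mathbf d$. It is therefore continuous, strictly convex and coercive, and has a unique minimizer.

We show that $R(\mathbf d)\le\gamma$ if and only if (14) holds for some $t_1,\dots,t_m$. By (9), $\sum_if_i=\mathrm{MSE}-\gamma\,\mathrm{MSE}^0$. For $\gamma<1$ this is positive at every model, so both conditions fail.

Now let $\gamma\ge1$. The inequality $R(\mathbf d)\le\gamma$ is equivalent to $\sum_i\max f_i\le0$, with each maximum taken over the $i$th rectangle. By (9), $f_i$ is a linear function of $(\delta,\theta)$ minus $\gamma\delta\theta/c$. The identities

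$$\frac{\delta\theta}{c}=\frac{\theta}{\sigma^2}-\frac{\theta^2}{\sigma^2c}=\delta-\frac{\sigma^2\delta^2}{c}$$

show that $\delta\theta/c$ is concave in each variable separately. Thus $f_i$ attains its maximum at a corner, which proves the equivalence.

Each constraint on $f_i$ in (14) has the form $p^2\le q$, with $p$ and $q$ affine in the unknowns. This is the second-order cone constraint $\|(2p,\,q-1)\|\le q+1$. $\square$

## VI. CONCLUSION

Under the structured model of [1] with a known model matrix, the minimax difference regret estimator follows from an entrywise expansion of the MSE and the two forms of the signed square root in (10). These forms show that the worst case regret of the estimator occurs at the weakest signal with the strongest noise, and at the strongest signal with the weakest noise. Balancing those two models gives the estimator, its uniqueness and its regret. The same expansion gives short proofs of the minimax MSE and ratio regret theorems for structured uncertainty.
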